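# A Short Proof of the Pruning Guarantee for Monte Carlo Learning in Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

IMCQ-Alt learns a best response to fixed partner policies in a finite-horizon decentralized POMDP, pruning actions over a series of passes. Banerjee (2013) gave pruning thresholds under which, with the sample size prescribed for the unpruned algorithm, the action values at the root have error at most α with probability at least 1 − Δ. We give a short, self-contained proof of this theorem, with the same sample size and thresholds. The main observation is that sample counts grow by a factor of the number of actions with each level above the leaves. Unless the experience tree is a single path, this makes every estimate α-accurate from the first pass onward, with probability at least 1 − Δ. The thresholds are at least 2α, so on this event no optimal action is pruned, and there is no pruning error to analyze.

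## Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), agents with private observations try to maximize a common reward. When the model is unknown, they can improve their policies one at a time, each learning a best response while the others stay fixed. Banerjee et al. (2012) introduced the algorithm MCQ-Alt for this purpose and bounded the number of samples it needs. Banerjee (2013) added pruning, obtaining IMCQ-Alt. The main theorem of that paper (Theorem 2) specifies thresholds under which pruning preserves the earlier accuracy guarantee.

The only proof of that theorem we know is the original sketch. It starts from a lemma that propagates errors of three kinds: in rewards, in transition probabilities, and from pruning. It then bounds the probability of a pruning error by that of a value error, and divides the failure probability among levels and passes. It finishes by appealing to the proof strategy of Banerjee et al. (2012).

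Our proof counts samples, applies one concentration bound to one scalar average per history-action pair, and finishes with an induction. It never bounds the error of a transition probability, and it treats all passes alike. The only outside results it uses are the inequalities of Hoeffding and Ville. The prescribed sample size involves a probability ρ and a memory size β. About these we use only that ρ ≤ 1 and that β is at least the number of action sequences.

## Decentralized POMDP

A Dec-POMDP has a finite set $S$ of hidden states, and finite action and observation sets for each agent. At each step, the state and the joint action determine a common reward, of magnitude at most $R_{\max}$, and the distribution of the next state and the observations. An episode lasts $T$ steps. Each episode starts afresh from the same initial distribution.

## Turn-taking RL for Dec-POMDPs

Fix the policies of all agents but one, the *learner*, whose action and observation sets are $A$ and $\Omega$. A *history* $h$ is a sequence of the learner's action-observation pairs, and its *children* are the histories $(h,a,\omega)$. We consider only histories that can occur. A history of length $T-k$ has $k$ *steps to go*. The root $\emptyset$ has $k=T$, and the *leaves* have $k=1$.

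The best response values satisfy

$$Q^*(h,a)=\mathbb E\big[r+V^*(h,a,\omega)\mid h,a\big],\qquad V^*(h)=\max_{a\in A}Q^*(h,a),\tag{1}$$

with $V^*=0$ at length $T$. Here $r$ and $\omega$ are the reward and observation that follow $a$ at $h$. The expectation averages over the hidden state and the other agents' histories.

### MCQ-Alt: The Algorithm

MCQ-Alt explores by taking the least-tried action whose subtree is unfinished. It marks a leaf "Known" when every action has been tried there $N$ times. It marks an inner history "Known" when all its encountered children are "Known". It then *updates* the values of the marked history from the samples collected. For accuracy $\alpha>0$ and failure probability $\Delta\in(0,1)$, the prescribed sample size is

$$N=\max\Big(|S|^2|\Omega|^{T-1},\frac4\rho\Big)\frac{(4R_{\max}T|S|)^2\,|\Omega|^{T+1}}{\alpha^2}\,\ln\frac{16|S|^2|\Omega|^T\beta}{\Delta}.\tag{2}$$

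The parameter $\rho$ measures the probability of the rarest history, so $0<\rho\le1$. The parameter $\beta$ measures the learner's memory. Since the learner stores a separate entry for each action sequence of length $T$, we have $\beta\ge|A|^T$.

## Iterative MCQ-Alt

IMCQ-Alt runs MCQ-Alt in passes $\tau=T,\dots,0$. Between passes it resets the "Known" marks and keeps the samples. Write

$$m=N/(T+1).$$

In pass $\tau$, the quota $N$ at the leaves is replaced by $(T+1-\tau)m$. Actions at $h$ are chosen from a set $A(h)$, initially $A$, which can shrink only when $h$ is updated.

Let $n(h,a)$ be the number of times $a$ has been taken at $h$ so far, and let $(r_i,\omega_i)$ be the outcomes. We follow the description of the algorithm in the text of Banerjee (2013), and use these rules from it.

1. **Exploration.** Before its first update, a history tries every action once before repeating any. Each choice depends only on earlier episodes, the current history and random tie-breaking.

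2. **Timing.** Updates happen between episodes. A leaf is updated only if $n(h,a)\ge m$ for all $a\in A(h)$. An inner history is updated only if it has been visited and each of its encountered children has been updated.

3. **Update.** For each $a\in A(h)$, an update of $h$ sets
$$Q(h,a)=\frac1{n(h,a)}\sum_{i=1}^{n(h,a)}\big[r_i+V(h,a,\omega_i)\big],\tag{3}$$
where $V(h')=\max_{a'\in A(h')}Q(h',a')$ uses the stored values, and $V=0$ at length $T$.

4. **Pruning.** An update in pass $\tau$ then removes $a$ from $A(h)$ only if $V(h)-Q(h,a)>\alpha(\tau)$. A removed action keeps its last value.

The algorithm also restricts the levels that each pass may prune, but we do not need this.

The ingredients of our proof have precedents in related work. Showing that optimal actions survive whenever all confidence intervals hold is the standard argument for racing and action elimination (Maron and Moore 1993; Even-Dar, Mannor, and Mansour 2006). Teraoka, Hatano, and Takimoto (2014) use such elimination in game trees. Averaging the *true* values of sampled successors is the device behind the analysis of sparse sampling (Kearns, Mansour, and Ng 2002). Geometric growth of counts toward the root is used in the analysis of uniform planning by Bubeck and Munos (2010). The supermartingale argument in Lemma 2 is classical; see Howard et al. (2020). Our contribution is to combine these ideas so that the passes of IMCQ-Alt drop out of its analysis.

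## Analysis

We use two standard inequalities.

- **Hoeffding (1963).** If $|X|\le B$, then $\mathbb E\,e^{\theta(X-\mathbb EX)}\le e^{\theta^2B^2/2}$ for all real $\theta$. Consequently, the average of $n$ independent copies of $X$ differs from $\mathbb EX$ by $\alpha$ or more with probability at most $2e^{-n\alpha^2/(2B^2)}$.
- **Ville (1939).** A nonnegative supermartingale started at 1 ever reaches $x>0$ with probability at most $1/x$.

### Accuracy of the Updates

Put $n_k=m|A|^{k-1}$.

**Lemma 1.** *Whenever a history $h$ with $k$ steps to go is updated, $n(h,a)\ge n_k$ for every $a\in A$.*

**Proof.** Counts never decrease, so it suffices to consider the first update of $h$, when $A(h)=A$. For $k=1$ the claim is rule 2.

For $k>1$, every encountered child of $h$ has been updated. By induction, each action has been taken at that child at least $n_{k-1}>0$ times. So the child has been visited at least $|A|$ times, and also at least $|A|n_{k-1}=n_k$ times. Since some child has been encountered, $h$ has had at least $|A|$ visits, and by rule 1 it has tried every action. Each $a$ therefore leads to an encountered child, which gives $n(h,a)\ge n_k$. ∎

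For the next two lemmas, assume $b:=|A||\Omega|\ge2$ and fix any $L\ge\ln(4b^T/\Delta)$. Define

$$w_k=kR_{\max}\sqrt{2L/n_k},\qquad \varepsilon_k=w_1+\dots+w_k,\qquad\varepsilon_0=0.$$

Let $\bar X(h,a)$ be the average of the numbers $X_i=r_i+V^*(h,a,\omega_i)$. This is the right side of (3) with $V^*$ in place of $V$.

**Lemma 2.** *With probability at least $1-\Delta$, the following holds after every episode, for every $k$, every $h$ with $k$ steps to go, and every $a$:*

$$n(h,a)\ge n_k\quad\Longrightarrow\quad|\bar X(h,a)-Q^*(h,a)|\le w_k .$$

**Proof.** Fix $(h,a)$ and put $B=kR_{\max}$, so that $|X_i|\le B$. Condition on the earlier episodes and on the current episode taking $a$ at $h$. By rule 1, the learner's choices carry no information about the hidden variables beyond $(h,a)$. So by (1), the new sample has conditional mean $Q^*(h,a)$.

Let $c_j$ be the number of samples in the first $j$ episodes, and let $D_j=\sum_{i\le c_j}(X_i-Q^*(h,a))$. For each of $\theta=\pm w_k/B^2$, put

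$$M_j=\exp\big(\theta D_j-\theta^2B^2c_j/2\big),\qquad M_0=1.$$

An episode that misses $(h,a)$ leaves $M$ unchanged. By Hoeffding's bound, an episode that visits it multiplies $M$ by a factor of conditional mean at most 1. Hence $M$ is a supermartingale.

If $c_j\ge n_k$ and $|D_j|>c_jw_k$, then for one of the two signs $\ln M_j\ge c_jw_k^2/(2B^2)\ge L$. By Ville's inequality, the probability that this ever happens is at most $2e^{-L}$. There are at most $b+\dots+b^T\le2b^T$ pairs $(h,a)$, and $4b^Te^{-L}\le\Delta$. ∎

**Lemma 3.** *Suppose that $\alpha(\tau)\ge2\varepsilon_T$ for all $\tau$. On the event of Lemma 2, no optimal action is ever removed, and every value computed at a history with $k$ steps to go satisfies $|Q(h,a)-Q^*(h,a)|\le\varepsilon_k$.*

**Proof.** We use induction on the updates, in the order they are made. Consider an update of $h$. If $k>1$, each encountered child $h'$ was updated earlier. So its stored values are $\varepsilon_{k-1}$-accurate, and $A(h')$ still contains an optimal action. Hence $|V(h')-V^*(h')|\le\varepsilon_{k-1}$. This also holds for $k=1$, where both values are 0. By (3) and Lemmas 1 and 2,

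$$|Q(h,a)-Q^*(h,a)|\le|Q(h,a)-\bar X(h,a)|+|\bar X(h,a)-Q^*(h,a)|\le\varepsilon_{k-1}+w_k=\varepsilon_k .$$

An optimal action $a^*$ thus has $V(h)-Q(h,a^*)\le2\varepsilon_k\le\alpha(\tau)$, and is kept. ∎

### Verification of α(τ)

It remains to check that $\varepsilon_T\le\alpha\le\alpha(\tau)/2$ for the prescribed parameters. As in Banerjee (2013), $Q^0_0$ denotes the root values returned after the last pass, $Q_0^*=Q^*(\emptyset,\cdot)$, and $\|\cdot\|$ is the maximum norm.

**Theorem 4** (Banerjee 2013, Theorem 2). *Let $N$ be given by (2), where $0<\rho\le1$ and $\beta\ge|A|^T$. Let $\gamma>1$ and $\delta(0,\tau)=\frac{\tau+\gamma}{\gamma}\Delta$, and take any $\lambda_\tau\in(0,1)$. If IMCQ-Alt uses the thresholds*

$$\alpha(\tau)=2\alpha\sqrt{\frac{T+1}{T+1-\tau}\cdot\frac{\ln\Big(16|S|^2|\Omega|^T\beta\,\big/\,\big(\delta(0,\tau)(1-\lambda_\tau)\big)\Big)}{\ln\big(16|S|^2|\Omega|^T\beta/\Delta\big)}}\;,$$

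*then $\Pr\big(\|Q_0^0-Q_0^*\|\le\alpha\big)\ge1-\Delta$.*

**Proof.** Take $L=\ln(16|S|^2|\Omega|^T\beta/\Delta)$, which is at least $\ln(16b^T/\Delta)$. By (2),

$$N\ge64R_{\max}^2T^2|\Omega|^{T+1}L/\alpha^2.\tag{4}$$

If $b=1$, the tree is a single path and nothing can be pruned. The output is the average total reward of a fixed number $n\ge N$ of independent episodes. Hoeffding's inequality with $B=TR_{\max}$ bounds the failure probability by $2e^{-32L}\le\Delta$. From now on let $b\ge2$.

*The thresholds are at least $2\alpha$.* We have $\delta(0,\tau)(1-\lambda_\tau)\le(1+\tau)\Delta\le2^\tau\Delta$ and $L\ge(T+1)\ln2$. So the logarithm in the numerator of $\alpha(\tau)$ is at least

$$L-\tau\ln2\ \ge\ \frac{T+1-\tau}{T+1}\,L,$$

which gives $\alpha(\tau)\ge2\alpha$.

*The errors are less than $\alpha$.* From (4) and $m\ge N/(2T)$,

$$n_k\ \ge\ 32R_{\max}^2T\,b^{k-1}L/\alpha^2\ \ge\ 16R_{\max}^2T\,2^kL/\alpha^2 .$$

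By Cauchy–Schwarz and $\sum_{k\ge1}k^22^{-k}=6$,

$$\varepsilon_T^2\ \le\ T\sum_{k=1}^T\frac{2k^2R_{\max}^2L}{n_k}\ \le\ \frac{\alpha^2}{8}\sum_{k\ge1}\frac{k^2}{2^k}\ =\ \frac34\alpha^2 .$$

Lemma 3 now applies. With probability at least $1-\Delta$, every value ever computed is within $\alpha$ of its true value. This includes the returned values of all root actions, pruned or not. ∎

The original statement asks only for some choice of $\lambda_\tau$, whereas the proof covers every choice.

The lemmas also give a simpler prescription when $|A|\ge2$. Since $\sum_{k\ge1}k\,2^{-(k-1)/2}=(1-2^{-1/2})^{-2}<12$, we have $\varepsilon_T<12R_{\max}\sqrt{2L/m}$. The conclusion of Theorem 4 therefore holds with the constant threshold $2\alpha$ and

$$N=288\,(T+1)\,\frac{R_{\max}^2}{\alpha^2}\,\ln\frac{4(|A||\Omega|)^T}{\Delta}.$$

## Conclusion

We have proved the accuracy guarantee of IMCQ-Alt for its original sample size and thresholds. Apart from the single-path case, the reason it holds is that the first pass already supplies enough samples for accuracy α at every updated history. Any thresholds of at least 2α then preserve all optimal actions, with probability at least 1 − Δ. Like the original theorem, this result concerns accuracy within one best response phase. It does not bound the number of episodes needed to fill the quotas, which still depends on how rare some histories are.
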